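# Post-Norm Transformers Need Width Exponential in Depth to Learn in the Kernel Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence scores derived from the neural tangent kernel (NTK) presuppose that training follows that kernel. Minoza, Medina and Ibañez argued that attention cannot reach this regime at practical width, but their estimate is a sufficient width for a parameter-free proxy. This paper proves a necessary width for post-norm softmax transformer encoders with all weights trained. With $L$ blocks and attention strength $\alpha$, learning a token-level task on non-degenerate data in the kernel regime requires width at least $(1+\alpha)^L$, up to polynomial factors. This holds for every Lipschitz activation, every fixed temperature and every number of heads. The cause is *hidden rank collapse*. A chaotic MLP can keep the tokens of one sequence apart, but the NTK between two different sequences still loses its dependence on the tokens at rate $(1+\alpha)^{-L}$. This rate is sharp. A deterministic inequality, valid at every width, turns the collapse into a lower bound for training. A form of influence malleability also follows: if the kernel predictor tells apart the tokens of a training sequence, an exponentially small perturbation erases that sequence's token-level influence. Attention-free ReLU networks of the same depth show neither the collapse nor the erasure.

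## 1 Introduction

A sufficiently wide network trains like a kernel method (Jacot et al., 2018), and its leave-one-out influences then have a closed form (Zhang and Zhang, 2022). Whether this is useful for transformers depends on how wide they must be.

Minoza et al. (2026) studied a ReLU layer on the features $XX^\top X$. They obtained a width of order $\kappa^6n\log n$, where $\kappa$ is a Gram condition number, and observed that influence scores are easier to alter with attention than without it. As their appendix notes, this width is sufficient and a matching necessary width is missing. They also leave open jointly trained projections, multiple heads and normalization.

**Central question.** *Does softmax attention force an impractical width on the kernel regime, in a way that no tuning of the rest of the network can repair?*

The last clause is the difficulty. Deep fully connected networks also have degenerate kernels, but tuning them to the edge of chaos makes the degeneration polynomial in depth. Transformers suffer rank collapse, but an expanding MLP prevents it. One might therefore expect some activation to balance attention and restore a useful kernel.

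No such activation exists. Attention weights sum to one, so a signal shared by all tokens passes through both the skip connection and the attention branch. To first order, a signal that distinguishes the tokens passes only through the skip connection. The shared signal thus gains a factor $1+\alpha$ per block, and a tokenwise MLP treats both signals alike. Normalization keeps the shared signal bounded, so the other must decay. Most of the proof consists in making this argument valid for the full nonlinear NTK recursion.

### 1.1 Contributions

- *Hidden rank collapse.* The token-dependent part of the NTK between two sequences decays like $\prod_\ell(1+\alpha_\ell)^{-1}$ in the ordered, critical and chaotic phases alike (Theorem 4.1). The rate is attained (Proposition 4.7).
- *An exponential width lower bound.* A finite network cannot imitate a kernel flow that learns too slowly (Theorem 4.3). This gives an exponential necessary width for population gradient flow, and for generalization from any finite sample (Theorem 4.4). The bound already applies to a linear task (Corollary 4.5).
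- *A malleability gap.* Token-level influence can be erased by an exponentially small perturbation (Theorem 4.6). For ReLU networks without attention it is stable, with constants polynomial in depth (Proposition 4.7).

## 2 Related Work

**Width in NTK Theory.** Arora et al. (2019) give a sufficient width for ReLU networks that is polynomial in depth, sample size and the inverse smallest kernel eigenvalue. Hanin and Nica (2020) show that NTK fluctuations in these networks are governed by the ratio of depth to width. Boix-Adserà and Littwin (2023) determine how long lazy training (Chizat et al., 2019) lasts in the worst case. Theorem 4.3 instead bounds every model with a bilinear head. It combines the norm identity for homogeneous models (see Du et al., 2018) with the completed square behind Hardy's inequality.

**Infinite-Width Attention.** Hron et al. (2020) derive the many-head attention kernels used here. With a fixed number of heads the limit is non-Gaussian (Sakai et al., 2025). The obstruction below is different, since it persists with arbitrarily many heads.

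**Signal Propagation.** The order–chaos transition in deep networks was described by Poole et al. (2016) and Schoenholz et al. (2017). Hayou et al. (2019) and Xiao et al. (2020) describe its effect on the NTK. The power-series view of activations comes from Daniely et al. (2016). The distortion estimate in Appendix A.3 follows the classical bounded-distortion method of one-dimensional dynamics.

**Rank Collapse.** Dong et al. (2021) prove collapse for pure attention and observe that skip connections and MLPs counteract it. Noci et al. (2022) compute the growth of token correlations under uniform attention and propose scaling the residual branches. The closest works are Cowsik et al. (2024), who find a chaotic phase without collapse and distinguish an angle exponent from a gradient exponent, and Giorlandino and Goldt (2025), who compute trainability diagrams for long sequences. These analyses measure collapse within one sequence. Theorem 4.1 concerns the kernel between sequences, which determines generalization and influence, and it has no threshold.

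**Influence Functions.** Influence functions (Koh and Liang, 2017) are empirically fragile (Ghorbani et al., 2019). The term *malleability*, and the proposal that it is tied to the kernel spectrum of attention, are due to Minoza et al. (2026).

## 3 Methodology

### 3.1 Transformer Architecture

An input $X\in\mathbb R^{T\times d}$ has $T\ge2$ rows of unit length, called tokens. Any additive positional embedding is included in the rows.

**Definition 3.1 (Post-Norm Transformer).** Let $\operatorname{Norm}$ rescale each row of a $T\times m$ matrix to length $\sqrt m$. Start from $Z=\operatorname{Norm}(XW_E)$. Block $\ell=1,\dots,L$ applies two sublayers:

$$Z\leftarrow\operatorname{Norm}\Big(Z+\sqrt{\tfrac{\alpha_\ell}{H}}\sum_{h=1}^H\operatorname{softmax}\Big(\tfrac{\beta_\ell}{\sqrt{d_h}}(ZW_Q^h)(ZW_K^h)^\top\Big)ZW_V^hW_O^h\Big),$$

$$Z\leftarrow\operatorname{Norm}\big(Z+\sqrt{\gamma_\ell}\,\sigma(ZW_1)W_2\big).$$

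Every block has its own weights. Each $W$ is a trainable matrix with independent standard Gaussian initialization, divided by the square root of its fan-in. The output at position $i$ is $m^{-1/2}\sum_ra_rb_rZ_{ir}$. The readout $a$ starts as a standard Gaussian vector, and the gain $b$ of the final normalization starts at $\mathbf 1$.

To start from the zero function, two copies are initialized identically and $f=(f^{(1)}-f^{(2)})/\sqrt2$ is trained. This standard device leaves the initial NTK unchanged (Chizat et al., 2019). The *head* $\vartheta\in\mathbb R^{4m}$ collects $a$ and $b$ from both copies.

The activation $\sigma$ is Lipschitz and is scaled so that $\mathbb E\sigma(z)^2=1$ for a standard Gaussian $z$. The numbers $\alpha_\ell,\beta_\ell,\gamma_\ell\in[0,B]$ are arbitrary. So are the number of heads $H$, their dimension $d_h$, and the hidden width of the MLP. The *total attention strength* is

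$$A=\sum_{\ell=1}^L\log(1+\alpha_\ell).$$

Variance-preserving initialization corresponds to $\alpha_\ell=1$, so that $e^A=2^L$. Constants $C$ depend only on $\sigma$ and $B$ and may change from line to line. Constants $c>0$ are absolute.

### 3.2 Infinite-Width Kernel

For inputs $X,X'$, the recursion tracks four $T\times T$ matrices: the feature covariances $G,G'$, the cross-covariance $S$, and the cross tangent kernel $\Theta$. Initially $G=XX^\top$, $G'=X'X'^\top$ and $S=\Theta=XX'^\top$. Write $F[S]$ for entrywise application and $\odot$ for the Hadamard product. Each sublayer acts by

$$S^+=F[S],\qquad\Theta^+=F'[S]\odot\Theta+R[S].\tag{1}$$

The matrices $G,G'$ evolve as $S$ does for the pairs $(X,X)$ and $(X',X')$.

For an MLP sublayer, let $\hat\sigma(x)=\mathbb E\,\sigma(z)\sigma(z')$ for standard Gaussians of correlation $x$. Then

$$F(x)=\frac{x+\gamma\hat\sigma(x)}{1+\gamma},\qquad R(x)=\frac{\gamma\,(x\hat\sigma(x))'}{1+\gamma}.\tag{2}$$

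For an attention sublayer, let $z,z'\in\mathbb R^T$ be centered and jointly Gaussian, with covariances $G,G'$ and cross-covariance $xS$. Put $p=\operatorname{softmax}(\beta z)$, $p'=\operatorname{softmax}(\beta z')$ and $\psi_V(x)=\mathbb E\,p^\top Vp'$. Let $N=1+\alpha\,\mathbb E\,p^\top Gp\in[1,1+\alpha]$, and define $N'$ likewise. Then

$$F(x)=\frac{x+\alpha\psi_S(x)}{\sqrt{NN'}},\qquad R(x)=\frac{\alpha\,(x\psi_{2S+\Theta}(x))'}{\sqrt{NN'}}.\tag{3}$$

After the last sublayer, the NTK is $K(X,X')=\Theta+2S$.

These are the many-head formulas of Hron et al. (2020), with a skip connection added and both kernels divided by the limiting token norms. They are taken as the definition of $K$. No convergence theorem is used below.

### 3.3 Kernel Regime and Influence

Let $\mathcal D$ be an input distribution. Put $\langle f,g\rangle=\mathbb E\,f(X)^\top g(X)$ and $(\mathcal Kf)(X)=\mathbb E_{X'}K(X,X')f(X')$. Let $\Pi=I-\mathbf 1\mathbf 1^\top/T$.

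**Definition 3.2 (Token-Level Task).** A token-level task is a function $y(X)\in\mathbb R^T$ with $\Pi y=y$ and $\|y\|=1$.

Every square-integrable per-token target is a multiple of such a task plus a part that is constant across positions.

**Definition 3.3 (NTK Distance).** Let $f_t$ be the width-$m$ network under gradient flow on $\mathcal L=\frac12\|f-y\|^2$. Let $g_t=(I-e^{-t\mathcal K})y$ be the kernel flow. The NTK distance is
$$d_m=\sup_{t\ge0}\|f_t-g_t\|.$$

The only properties of the flow used are that $\vartheta$ and $\mathcal L$ are locally absolutely continuous, with $\dot\vartheta=-\nabla_\vartheta\mathcal L$ and $\dot{\mathcal L}\le-|\dot\vartheta|^2$ almost everywhere. If $g_t\to y$, the supremum over all times is no extra demand. Both losses decrease, so convergence on bounded time intervals already implies $d_m\to0$.

**Definition 3.4 (Token-Level Influence).** Let $X_1,\dots,X_n$ be training sequences with stacked labels $\mathbf y\in\mathbb R^{nT}$ and kernel matrix $\mathbf K$. The ridge predictor is $g(X)=\sum_aK(X,X_a)\mathbf c_a$, where $\mathbf c=(\mathbf K+\lambda I)^{-1}\mathbf y$. Let $g^{\setminus1}$ be the predictor trained without $X_1$. The token-level influence of the first example on $X$ is
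$$\mathcal I(X)=\Pi\big(g(X)-g^{\setminus1}(X)\big).$$

## 4 Theoretical Analysis

The results depend on one another as follows:

$$\text{row-stochastic attention}\xrightarrow{\text{Thm 4.1}}\text{hidden rank collapse}\xrightarrow{\text{Thms 4.3, 4.4}}\text{exponential width}.$$

Malleability (Theorem 4.6) follows from the first step alone. Let $\kappa(X,X')$ be the condition number of the Gram matrix of all $2T$ tokens of $X$ and $X'$.

**Theorem 4.1 (Hidden Rank Collapse).** *There is a positive integer $C_*=C_*(\sigma,B)$ such that, for all $L,T,d$ and all inputs with $\kappa=\kappa(X,X')<\infty$,*

$$\|\Pi K(X,X')\Pi\|\le L^2(T\kappa)^{C_*}e^{-A},\qquad\|\Pi K(X,X')\|\le L^{3/2}(T\kappa)^{C_*}e^{-A/2}.$$

*Proof.* Positive semidefiniteness reduces the claim to a sequence and a noisy copy of it. For that pair, every sublayer acts by a power series with nonnegative coefficients. The gap between the two copies is bounded, yet it outgrows the token contrast by $1+\alpha_\ell$ in each block. A distortion estimate shows that nonlinearity costs only a factor independent of depth. See Appendices A.1–A.3. ∎

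**Remark 4.2 (Why the Collapse Is Hidden).** Within one sequence, attention reduces $1-G_{ij}$ by a factor of at most $1+\alpha$. An MLP multiplies small values of $1-G_{ij}$ by nearly $F'(1)$. With constant hyperparameters and $F'(1)>1+\alpha$, distinct tokens therefore stay apart at all depths. A single forward pass then shows no collapse, although Theorem 4.1 still applies.

The next result connects the limiting kernel to finite width. Let $\nu$ be the spectral measure of $\mathcal K$ at $y$, and put $\omega=\sup_{s>0}\nu([s,2s])$.

**Theorem 4.3 (A Finite Network Cannot Follow a Slow Kernel).** *Let $f$ be any model that is homogeneous of degree two in a parameter block $\vartheta$, trained as in Definition 3.3 from $f_0=0$. For every bounded positive semidefinite operator $\mathcal K$ and every target with $\|y\|=1$,*

$$\sup_{t\ge0}\|f_t-g_t\|\ \ge\ c\,\omega-|\vartheta_0|\sqrt{\langle y,\mathcal Ky\rangle}.$$

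*Proof.* Homogeneity determines $|\vartheta_t|^2$ from the path of predictions. Growth of this norm forces a definite decrease in the loss. A slow kernel flow violates the resulting inequality because $\log2>1/2$. See Appendix A.4. ∎

**Theorem 4.4 (Exponential Width Is Necessary).** *Let $y$ be a token-level task. For independent $X,X'\sim\mathcal D$, put*

$$\Lambda=L^2e^{-A}\big(\mathbb E\,(T\kappa(X,X'))^{2C_*}\big)^{1/2}.$$

*(a) Population training. At every width $m$, with probability at least $1-e^{-m/8}$,*
$$d_m\ge c\,\omega-\sqrt{6m\Lambda}.$$
*If the kernel flow halves its loss by time $\tau$, the same bound holds with $1/\log(2+\tau)$ in place of $\omega$.*

*(b) Any finite sample and any optimizer. Suppose the network $f$ interpolates a finite training set with arbitrary labels. Suppose that, at its final parameters, $|\vartheta|^2\le Dm$ and its empirical NTK on that set satisfies $\mathbf K_m\preceq D\mathbf K$. Let $g$ be the minimum-norm kernel interpolant. Then*

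$$\|f-y\|+\|f-g\|\ \ge\ 1-\tfrac D2\sqrt{m\Lambda}.$$

*Proof.* Theorem 4.1 gives $\langle y,\mathcal Ky\rangle\le\Lambda$. Part (a) then follows from Theorem 4.3. In part (b), homogeneity bounds the kernel norm of $g$ by $D\sqrt m/2$. See Appendix A.5. ∎

The hypotheses of (b) hold with constant $D$ whenever the head moves little and the empirical kernel spectrally approximates its limit. Such a network cannot both generalize and agree with its kernel predictor unless $m\gtrsim1/\Lambda$, however many samples it sees.

**Corollary 4.5 (A Linear Task).** *Let $X$ be uniform among matrices with orthonormal rows, with $d\ge2T+4C_*$. Fix $w\ne0$, and let $y(X)$ be $\Pi Xw$, scaled to unit norm. At every width*

$$m\ \le\ \frac{1}{L^2T^{C}}\prod_{\ell=1}^L(1+\alpha_\ell),$$

*the NTK distance is at least an absolute positive constant, with probability at least $1-e^{-m/8}$.*

*Proof.* By symmetry $\nu$ has at most two atoms, and $\omega\ge1/4$. The required moment of $\kappa$ is polynomial in $T$. See Appendix A.5. ∎

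**Theorem 4.6 (Exponential Influence Malleability).** *In Definition 3.4, let $n\ge2$ and $\lambda>0$, and suppose $\kappa(X_1,X_a)\le\kappa$ for all $a\ge2$. Put*

$$\varepsilon=e^{-A/(8C_*)},\qquad\xi=\frac{2\sqrt n\,|\mathbf y|}{\lambda}\,L^{3/2}(4T\kappa)^{C_*}e^{-A/4}.$$

*Then $|\mathcal I(X_1)-\Pi g(X_1)|\le\xi$. Moreover, each token of the first training example can be moved by at most $\varepsilon$, with labels unchanged, so that its new influence on the same test input satisfies $|\tilde{\mathcal I}(X_1)|\le\xi$.*

*Proof.* The bound in Theorem 4.1 is polynomial in $\kappa$, so it remains small for exponentially close sequences. See Appendix B.1. ∎

Suppose $A$ grows linearly in $L$, while $n,T,\kappa,|\mathbf y|$ and $1/\lambda$ grow subexponentially. Then either the predictor fails to distinguish the tokens of its own training sequence, or it does so through an influence that an exponentially small perturbation removes.

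**Proposition 4.7 (Sharpness and the ReLU Baseline).** *Let $\sigma=\sqrt2\,\mathrm{ReLU}$ and $\gamma_\ell=\gamma>0$. Constants here may also depend on $\gamma$.*

*(a) If $X,X'$ have orthonormal rows and $XX'^\top=I/2$, then $\|\Pi K(X,X')\Pi\|\ge(2L)^{-C}e^{-A}$.*

*(b) If all $\alpha_\ell=0$, then $\mathbf K$ dominates $(2L)^{-C}$ times the Gram matrix of the training tokens. Moving each training token by at most $\varepsilon\le1$ changes every token-level influence by at most $\operatorname{poly}(n,T,L,1/\lambda)\,|\mathbf y|\sqrt\varepsilon$.*

*Proof.* See Appendix B.2. ∎

## 5 Discussion

**Attention must be scaled down.** Fix $T$ and the task of Corollary 4.5. If a width polynomial in $L$ makes the NTK distance small, then $\sum_\ell\alpha_\ell=O(\log L)$. No activation or bounded temperature can substitute for this condition. The branch scaling of Noci et al. (2022) meets it, since $\alpha_\ell$ is then of order $1/L$. So does the schedule $\alpha_\ell\asymp1/\ell$, which mimics the growing residual stream of a pre-norm network.

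**Kernel attribution loses the token.** By Theorem 4.1, a generic training sequence has almost the same kernel influence on every position of a test sequence. For a deep post-norm model, the limiting NTK therefore cannot explain why one token received a different prediction from another, unless the ridge is exponentially small or the sample exponentially large.

## 6 Limitations

**Architecture and data.** The results concern unmasked attention, independent Gaussian initialization and square loss. They do not cover targets that are constant across positions. Finiteness of $\kappa$ requires $d\ge2T$. The condition-number threshold for the parameter-free model of Minoza et al. is not determined here.

**Sharpness.** The kernel decay rate is sharp, but no matching sufficient width is proved. The exponent $C_*$ is not optimized, so the bounds describe growth in depth and are not numerical predictions for particular models. Theorem 4.6 concerns the limiting kernel, and not kernels measured after feature learning.

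## 7 Conclusion

An MLP can prevent rank collapse within a sequence, but it cannot prevent the collapse of the kernel between sequences. With constant attention strength, a post-norm transformer therefore needs width exponential in depth to learn token-level tasks in the kernel regime. The same collapse makes its token-level kernel influences either negligible or exponentially malleable.

# Supplementary Material

**Notation.** PSD means positive semidefinite. Let $\mathcal P$ be the set of power series with nonnegative, summable coefficients. Write $\varphi\gg\tilde\varphi$ if $\varphi-\tilde\varphi\in\mathcal P$, and put $\operatorname{osc}\varphi=\varphi(1)-\varphi(0)$. By the Schur product theorem, $\varphi[G]\succeq0$ for $\varphi\in\mathcal P$ and every correlation matrix $G$. Hermite expansion gives $\hat\sigma,\hat\sigma'\in\mathcal P$, with $\hat\sigma(1)=1$ and $\hat\sigma'(1)=\mathbb E\sigma'(z)^2$.

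## A Theoretical Proofs and Derivations

### A.1 Reduction to a Noisy Copy

Let $J=\operatorname{diag}(p)-pp^\top$, and define $J'$ from $p'$. Suppose $(z,z')$ has fixed marginals and a cross-covariance $M_t$ that is affine in $t$. The Gaussian interpolation formula gives

$$\frac d{dt}\mathbb E\,p^\top Vp'=\beta^2\,\mathbb E\operatorname{tr}(JVJ'\dot M_t^\top).\tag{4}$$

In particular, $\psi_V'=\beta^2\mathbb E\operatorname{tr}(JVJ'S^\top)=\beta^2\mathbb E\operatorname{tr}(JSJ'V^\top)$.

**Lemma A.1.** *On every finite family of sequences, the block matrices $S$ and $\Theta$ are PSD after every sublayer.*

*Proof.* This holds initially, and MLP sublayers preserve it by the Schur product theorem.

For attention, take four independent centered Gaussian families $z_i(X),\dot z_i(X),v(X),\dot v(X)$ with values in $\mathbb R^T$. Let their covariances between $(X,i)$ and $(X',j)$ be, respectively,
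$$S_{ij}S,\qquad(2S_{ij}+\Theta_{ij})S+S_{ij}\Theta,\qquad S,\qquad2S+\Theta.$$
These are valid covariances by induction, since products and sums of PSD kernels are PSD. Form $p_i$ and $J_i$ from $z_i$. The covariance of $p_i^\top v$ is $\psi_S[S]$. By (4), the covariance of $p_i^\top\dot v+\beta\dot z_i^\top J_iv$ is
$$\psi_{2S+\Theta}[S]+S\odot\psi'_{2S+\Theta}[S]+\Theta\odot\psi_S'[S].$$
The update (1), (3) adds $\alpha$ times these two covariances to $S$ and $\Theta$, and then rescales each sequence. ∎

Fix $X,X'$ as in Theorem 4.1. Put $G_0=XX^\top$, $G_0'=X'X'^\top$ and
$$\mu=\frac1{T\kappa}\le\frac12,\qquad\rho=1-\mu.$$
Let $K_\circ$ be the output of the recursion started from $G=G'=G_0$ and $S=\Theta=\rho G_0$. Define $K_\circ'$ likewise from $G_0'$.

**Lemma A.2.** *For all $v,v'\in\mathbb R^T$,*
$$|v^\top K(X,X')v'|^2\le(v^\top K_\circ v)(v'^\top K_\circ'v').$$

*Proof.* The joint Gram matrix $\Gamma$ has unit diagonal, so $\Gamma\succeq\kappa^{-1}I$. Since $G_0,G_0'\preceq TI$, the matrix $\Gamma-\mu\operatorname{diag}(G_0,G_0')$ is PSD. Realize it as the Gram matrix of the rows of two matrices $Y,Y'$.

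For $a=1,\dots,q$, set $X^{(a)}=Y+\sqrt\mu\,U_a$ and $X'^{(a)}=Y'+\sqrt\mu\,U_a'$. Here $U_a,U_a'$ have Gram matrices $G_0,G_0'$ and lie in new, mutually orthogonal subspaces. The recursion depends only on Gram matrices. So the kernel is $K_\circ$ between distinct copies of $X$, is $K_\circ'$ between distinct copies of $X'$, and is $K(X,X')$ across the two groups.

Apply Lemma A.1, average within each group, and let $q\to\infty$. The block matrix with diagonal $K_\circ,K_\circ'$ and off-diagonal $K(X,X')$ is therefore PSD. ∎

### A.2 A Scalar Recursion

Consider the recursion defining $K_\circ$. Index its sublayers by $j=1,\dots,2L$. From now on $\alpha_j$ is the attention strength of sublayer $j$, and is zero for an MLP. Put $N_j=1$ for an MLP. Let $\Delta_j=\log(1+\alpha_j)$ and $A_j=\sum_{i\le j}\Delta_i$. Let $F_j,R_j$ be the functions in (1), and let $\bar F_j$ be the function that updates $G$. Thus $\bar F_j(1)=1$.

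**Lemma A.3.** *For any $\rho\in(0,1)$, the functions $F_j,F_j',R_j$ and $\bar F_j-F_j$ belong to $\mathcal P$. There are $\bar k_j,k_j,\theta_j\in\mathcal P$, with $e_j:=\bar k_j-k_j\in\mathcal P$, such that*
$$G_j=\bar k_j[G_0],\qquad S_j=k_j[G_0],\qquad\Theta_j=\theta_j[G_0].$$
*They start from $\bar k_0(x)=x$ and $k_0(x)=\theta_0(x)=\rho x$, and satisfy*
$$\bar k_j=\bar F_j(\bar k_{j-1}),\qquad k_j=F_j(k_{j-1}),\qquad\theta_j=F_j'(k_{j-1})\theta_{j-1}+R_j(k_{j-1}).$$
*With $\pi_j=\mathbb Ep$ in an attention sublayer,*

$$e_j\gg F_j'(k_{j-1}(0))\,e_{j-1}+\frac{\alpha_j}{N_j}\,\pi_j^\top e_{j-1}[G_0]\,\pi_j.\tag{5}$$

*Proof.* Argue by induction. For an MLP, $\bar F=F$, and $F,F',R\in\mathcal P$ by (2).

For attention, the induction hypothesis gives $0\preceq S\preceq G$ and $\Theta\succeq0$. Write $G=MM^\top$ and $S=M\operatorname{diag}(\zeta)M^\top$ with $\zeta\in[0,1]^T$. For $V\succeq0$, expand the function $V^{1/2}\operatorname{softmax}(\beta M\,\cdot)$ in orthonormal Hermite polynomials, with vector coefficients $v_I$ indexed by multi-indices $I$. Mehler's formula gives
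$$\psi_V(x)=\sum_Ix^{|I|}\zeta^I|v_I|^2\in\mathcal P.$$
By (4), $\psi_V'(1)$ is finite. Hence $F,F',R\in\mathcal P$.

The update of $G$ uses the analogous function $\bar\psi$, which has $V=G$ and $\zeta=\mathbf 1$. Increasing $V$ in the PSD order, or increasing $\zeta$, increases every coefficient. So $\bar\psi-\psi_S\in\mathcal P$, and its constant coefficient is $\pi^\top(G-S)\pi$.

The formulas for $\bar k_j,k_j,\theta_j$ now follow from (1). Finally,
$$e_j=\big(F_j(k_{j-1}+e_{j-1})-F_j(k_{j-1})\big)+(\bar F_j-F_j)(\bar k_{j-1}).$$
Expanding both terms and discarding nonnegative coefficients gives (5), and so $e_j\in\mathcal P$. ∎

Two elementary bounds are needed. For $\varphi\in\mathcal P$, define the linear functional
$$\mathrm M(\varphi)=\varphi(0)+\mu\operatorname{osc}\varphi,\qquad\text{so that}\qquad\mu\,\varphi(1)\le\mathrm M(\varphi)\le\varphi(1).$$
Every positive Hadamard power of $G_0$ dominates $\kappa^{-1}I$, and every probability vector has $|\pi|^2\ge1/T$. Therefore

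$$\pi^\top\varphi[G_0]\pi\ge\mathrm M(\varphi).\tag{6}$$

Next, $J=\frac12\sum_{k,l}p_kp_l\,w_{kl}w_{kl}^\top$, where $w_{kl}$ is the difference of the $k$th and $l$th basis vectors. Also $w_{kl}^\top\varphi[G_0]w_{kl}\le4\operatorname{osc}\varphi$. Cauchy–Schwarz then gives, for $\varphi,\tilde\varphi\in\mathcal P$,

$$\big|\operatorname{tr}(J\varphi[G_0]J'\tilde\varphi[G_0])\big|\le4\operatorname{osc}\varphi\,\operatorname{osc}\tilde\varphi.\tag{7}$$

### A.3 Proof of Hidden Rank Collapse (Theorem 4.1)

Put
$$u_j=k_j(0),\qquad s_j=k_j(1),\qquad\delta_j=s_j-u_j.$$
Then $0\le u_j\le s_j\le1$ and $e_j(1)=1-s_j$. By (4) and (7), an attention sublayer has

$$\psi_S'(1)\le4B^2\delta_{j-1}^2.\tag{8}$$

Consequently every sublayer satisfies $F_j'(0)\ge1/(1+B)$ and $F_j'(1)\le C$. Since $\mu\le1/2$, multiplicative constants can be absorbed into $\mu^{-C}$.

**Step 1: Growth of the gap.** Define $r_j=F_j'(u_{j-1})+\alpha_j/N_j$. By (5) and (6),

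$$\mathrm M(e_j)\ge r_j\,\mathrm M(e_{j-1}).\tag{9}$$

Since $\mathrm M(e_0)=\mu^2$, it follows that

$$0<\mu^2\prod_{l\le j}r_l\le1-s_j\le1.\tag{10}$$

**Step 2: Bounded distortion.** Choose a constant $C_1\ge1$ with $F_j'(1)\le C_1F_j'(0)$ for all $j$. Fix $F=F_j$, and recall that $F(1)\le\bar F_j(1)=1$. On $[0,1)$ define
$$Q(x)=\frac{1-F(x)}{1-x},\qquad\tilde Q(x)=\frac{F(1)-F(x)}{1-x}=\int_0^1F'(x+t(1-x))\,dt.$$
Since $F''$ is nondecreasing, $\tilde Q'\ge F''/2$. Also $\tilde Q\le F'(1)\le C_1F'$. Therefore $(\log F')'\le2C_1(\log\tilde Q)'$. The ratio
$$\frac{Q(x)}{\tilde Q(x)}=1+\frac{1-F(1)}{F(1)-F(x)}$$
is nondecreasing. So for $0\le u\le s<1$,
$$1\le\frac{F'(s)}{F'(u)}\le\Big(\frac{Q(s)}{Q(u)}\Big)^{2C_1}.$$

The ratios on the right telescope over the sublayers:
$$1\le\prod_{l\le j}\frac{Q_l(s_{l-1})}{Q_l(u_{l-1})}=\frac{1-s_j}{\mu(1-u_j)}\le\frac1\mu.$$
This proves

$$\prod_{l=1}^{2L}\frac{F_l'(s_{l-1})}{F_l'(u_{l-1})}\le\mu^{-2C_1},\qquad1-u_j\le\frac{1-s_j}\mu.\tag{11}$$

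Each factor in this product is at least one, so the bound also holds for every subproduct.

**Step 3: The gain from attention.** In an attention sublayer put $x=\alpha_j\psi_S'(u_{j-1})$. By (8), $0\le x\le C\delta_{j-1}$. Bernoulli's inequality gives

$$\frac{F_j'(u_{j-1})}{r_j}=\Big(1+\frac{\alpha_j}{1+x}\Big)^{-1}\le\exp\Big(-\frac{\Delta_j}{1+C\delta_{j-1}}\Big).\tag{12}$$

For an MLP both sides equal one.

Convexity gives $\delta_j\le F_j'(s_{j-1})\delta_{j-1}$. Combining this with (10)–(12) and $\delta_{j-1}\le1$ yields the preliminary bound
$$\delta_j\le\min\big(1,\mu^{-C}e^{-A_j/C}\big).$$
The increments $\Delta_j$ are bounded, so comparison with an integral gives

$$\sum_j\Delta_j\delta_{j-1}\le C\int_0^\infty\min\big(1,\mu^{-C}e^{-a/C}\big)\,da\le C\log(1/\mu).\tag{13}$$

The same bound holds for $\sum_j\alpha_j\delta_{j-1}$, because $\alpha_j\le(1+B)\Delta_j$.

Now use $1/(1+C\delta)\ge1-C\delta$ in (12). With (11) and (13), this gives, for all $i\le j$,

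$$\prod_{l=i+1}^jF_l'(s_{l-1})\le\mu^{-C}e^{-(A_j-A_i)}\prod_{l=i+1}^jr_l.\tag{14}$$

Taking $i=0$ and applying (10),

$$\delta_j\le\mu^{-C}e^{-A_j}(1-s_j).\tag{15}$$

**Step 4: A small gap cannot recover.** The claim of this step is

$$1-s_j\le\mu^{-C}(1-s_i)\qquad(i\le j).\tag{16}$$

*Case $\hat\sigma'(1)>1$.* Choose $\eta\in(0,1]$ with $\hat\sigma'(1-\eta)\ge1$. An attention sublayer has $r_j\ge(1+\alpha_j)/N_j\ge1$. An MLP always has $r_j\ge1/(1+B)$, and has $r_j\ge1$ when $1-u_{j-1}\le\eta$. By (11), $1-u_{j-1}\le\mathrm M(e_{j-1})/\mu^2$. So by (9), $\mathrm M(e)$ cannot decrease while it is at most $\eta\mu^2$. It starts at $\mu^2$, and hence
$$1-s_i\ge\mathrm M(e_i)\ge\frac{\eta\mu^2}{1+B}$$
for all $i$. This proves (16).

*Case $\hat\sigma'(1)\le1$.* An MLP now has $F(x)\ge x$ on $[0,1]$, so it does not increase $1-s$. For attention, with indices dropped,
$$N(1-F(s))=1-s+\alpha\,\mathbb E\,p^\top(G-S)p+\alpha\big(\mathbb E\,p^\top Sp-\psi_S(s)\big).$$
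The first expectation is at most $e(1)=1-s$. For the last term, apply (4) along the segment of cross-covariances from $sS$ to $G$. Its direction is $(\bar k-sk)[G_0]$, where $\bar k-sk\in\mathcal P$ takes the value $1-s^2$ at $1$. By (7), the term in parentheses is at most $8B^2\delta(1-s)$. Hence
$$1-s_j\le\frac{1+\alpha_j}{N_j}\,(1+C\alpha_j\delta_{j-1})(1-s_{j-1}).$$

By (13), the factors $1+C\alpha_j\delta_{j-1}$ have product at most $\mu^{-C}$. To bound the other factors, follow $\mathrm M(\bar k_j)$, which starts at $\mu$ and never exceeds one. An MLP does not decrease it. Attention multiplies it by at least $(1+\alpha_j)/N_j$, since $\bar\psi(0)=\pi^\top G\pi\ge\mathrm M(\bar k_{j-1})$ by (6). So the factors $(1+\alpha_j)/N_j\ge1$ have product at most $1/\mu$. This proves (16) in the second case.

By (9) and (16),
$$\prod_{l=i+1}^jr_l\le\frac{\mathrm M(e_j)}{\mathrm M(e_i)}\le\frac{1-s_j}{\mu(1-s_i)}\le\mu^{-C}.\tag{17}$$
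Inserting this in (14) gives

$$\prod_{l=i+1}^jF_l'(s_{l-1})\le\mu^{-C}e^{-(A_j-A_i)}.\tag{18}$$

**Step 5: The tangent kernel.** Put $t_j=\theta_j(1)$ and $h_j=\operatorname{osc}\theta_j$. An MLP has $R_j(1)\le C$. For attention, (3), (4) and (7) give
$$R_j(1)\le\frac{\alpha_j}{N_j}(2+t_{j-1})(1+4B^2\delta_{j-1}).$$
In an attention sublayer $r_j\ge1/N_j$. So in both cases
$$t_j\le\frac{F_j'(s_{j-1})}{F_j'(u_{j-1})}\,r_j\,(1+C\alpha_j\delta_{j-1})\,t_{j-1}+C.$$
By (11), (13) and (17), these multipliers have product at most $\mu^{-C}$ over any interval of sublayers. Thus $t_j\le L\mu^{-C}$.

For $\varphi\in\mathcal P$, convexity gives $\varphi(s)-\varphi(u)\le\varphi(1)(s-u)/(1-s)$. Apply this to $F_j'$ and $R_j$ in the identity
$$h_j=F_j'(s_{j-1})h_{j-1}+\big(F_j'(s_{j-1})-F_j'(u_{j-1})\big)\theta_{j-1}(0)+R_j(s_{j-1})-R_j(u_{j-1}).$$
Together with (15), this yields
$$h_j\le F_j'(s_{j-1})h_{j-1}+C(1+t_{j-1})\frac{\delta_{j-1}}{1-s_{j-1}}\le F_j'(s_{j-1})h_{j-1}+L\mu^{-C}e^{-A_j}.$$
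Unroll this recursion from $h_0\le1$, using (18). Each of the $2L+1$ terms is at most $L\mu^{-C}e^{-A}$, so $h_{2L}\le L^2\mu^{-C}e^{-A}$.

Finally, $K_\circ=\varphi[G_0]$ with $\varphi=\theta_{2L}+2k_{2L}$. The PSD matrix $K_\circ-\varphi(0)\mathbf 1\mathbf 1^\top$ has trace $T\operatorname{osc}\varphi=T(h_{2L}+2\delta_{2L})$, and $T\le1/\mu$. Therefore
$$\|\Pi K_\circ\Pi\|\le L^2\mu^{-C}e^{-A},\qquad\|K_\circ\|\le T\varphi(1)\le L\mu^{-C}.$$
The same bounds hold for $K_\circ'$. Lemma A.2 now gives both assertions of the theorem. ∎

### A.4 Proof of the Finite-Width Inequality (Theorem 4.3)

For a path $f_t$, define
$$\mathcal L_f=\tfrac12\|y-f_t\|^2,\qquad q_f(t)=2\int_0^t\langle f_v,y-f_v\rangle\,dv,\qquad E_f(t)=t\dot{\mathcal L}_f+\dot q_f-\frac{q_f}{2t}.$$

**The network.** Euler's identity gives $\vartheta\cdot\nabla_\vartheta f=2f$. Hence $\vartheta\cdot\dot\vartheta=\dot q_f$ and $|\vartheta|^2=|\vartheta_0|^2+2q_f$. Expanding $t\,|\dot\vartheta-\vartheta/(2t)|^2\ge0$ and using $|\dot\vartheta|^2\le-\dot{\mathcal L}_f$ gives, almost everywhere,

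$$E_f(t)\le\frac{|\vartheta_0|^2}{4t}.\tag{19}$$

**The kernel flow.** The spectral theorem gives $E_g(t)=\int w(\lambda t)\,\nu(d\lambda)$, where $w(0)=0$ and
$$w(u)=-ue^{-2u}+2e^{-u}(1-e^{-u})-\frac{(1-e^{-u})^2}{2u}.$$
This function satisfies $|w(u)|\le4\min(u,1/u)$. Frullani's integral and one integration by parts give
$$\int_0^\infty w(u)\frac{du}u=-\frac12+2\log2-\log2>\frac16.$$
By dominated convergence, there is an absolute $\eta\in(0,1)$ such that
$$\int_0^\infty|w(u)|\big(e^{\eta|\log u|}-1\big)\frac{du}u\le\log2-\frac12-\frac16.$$

Fix $s>0$ and put $\chi(t)=e^{-\eta|\log(st)|}$. For $\lambda>0$, the ratio $\chi(u/\lambda)/\chi(1/\lambda)$ differs from one by at most $e^{\eta|\log u|}-1$. Therefore
$$\int_0^\infty w(\lambda t)\chi(t)\frac{dt}t\ge\frac{\chi(1/\lambda)}6.$$
The right side is positive, and is at least $1/12$ for $\lambda\in[s,2s]$. The part of the integral over $t\le t_0$ is at most $4\lambda t_0$ in absolute value. Integrating against $\nu$ gives, for every $t_0>0$,

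$$\int_{t_0}^\infty E_g\,\chi\,\frac{dt}t\ge\frac{\nu([s,2s])}{12}-4t_0\langle y,\mathcal Ky\rangle.\tag{20}$$

**Comparison.** Let $\epsilon=\sup_t\|f_t-g_t\|$. Both residuals have norm at most one, so
$$|\mathcal L_f-\mathcal L_g|\le\epsilon,\qquad|\dot q_f-\dot q_g|\le6\epsilon,\qquad|q_f-q_g|\le6\epsilon t.$$
The function $\chi$ is unimodal, has maximum one, and vanishes at infinity. Integration by parts thus gives $|\int_{t_0}^\infty\chi\,d(\mathcal L_f-\mathcal L_g)|\le2\epsilon$. Also $\int_0^\infty\chi\,dt/t=2/\eta$. Combining these bounds with (19) and (20),
$$\frac{\nu([s,2s])}{12}\le\Big(2+\frac{18}\eta\Big)\epsilon+4t_0\langle y,\mathcal Ky\rangle+\frac{|\vartheta_0|^2}{4t_0}.$$
The infimum of the last two terms over $t_0$ is $2|\vartheta_0|\sqrt{\langle y,\mathcal Ky\rangle}$. Take the supremum over $s$ and rearrange. ∎

### A.5 Proof of the Width Bounds (Theorem 4.4 and Corollary 4.5)

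For fixed $L$ the kernel $K$ is bounded, and $\mathcal K$ is PSD by Lemma A.1. Since $y=\Pi y$ and $\|y\|=1$, Cauchy–Schwarz and Theorem 4.1 give

$$\langle y,\mathcal Ky\rangle\le\big(\mathbb E\|\Pi K(X,X')\Pi\|^2\big)^{1/2}\le\Lambda.\tag{21}$$

**Part (a).** The network is homogeneous of degree two in its head. A chi-squared tail bound gives $|\vartheta_0|^2=2(|a|^2+m)\le6m$ with probability at least $1-e^{-m/8}$. The first claim follows from Theorem 4.3 and (21).

For the second claim, assume $\Lambda\le1$, since the bound is otherwise trivial. If the loss is halved by time $\tau$, then
$$\tfrac12\le\int(1-e^{-2\lambda\tau})\,\nu(d\lambda)\le\tfrac14+\nu\big([1/(8\tau),\infty)\big).$$
Markov's inequality gives $\nu((8,\infty))\le1/8$. So $[1/(8\tau),8]$ has mass at least $1/8$. It is covered by $O(\log(2+\tau))$ intervals of the form $[s,2s]$, and hence $\omega\ge c/\log(2+\tau)$.

**Part (b).** Let $\mathbf J$ be the Jacobian of the training outputs with respect to the head. Interpolation and homogeneity give $\mathbf y=\frac12\mathbf J\vartheta$. Also $\mathbf J\mathbf J^\top\preceq\mathbf K_m\preceq D\mathbf K$. So $\mathbf y$ lies in the range of $\mathbf K$, and $g$ has coefficients $\mathbf c=\mathbf K^+\mathbf y$. Then
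$$\mathbf c^\top\mathbf K\mathbf c=\mathbf c^\top\mathbf y\le\tfrac12|\mathbf J^\top\mathbf c|\,|\vartheta|\le\tfrac D2\sqrt{m\,\mathbf c^\top\mathbf K\mathbf c}.$$
Cauchy–Schwarz for the PSD kernel $K$, together with (21), gives
$$\langle y,g\rangle\le\sqrt{\langle y,\mathcal Ky\rangle\,\mathbf c^\top\mathbf K\mathbf c}\le\tfrac D2\sqrt{m\Lambda}.$$
The claim follows from $\|f-y\|+\|f-g\|\ge\|y-g\|\ge1-\langle y,g\rangle$. ∎

**Proof of Corollary 4.5.** By part (a), it suffices to show $\omega\ge1/4$ and $\Lambda\le L^2T^Ce^{-A}$.

*The spectral measure.* For $M\in\operatorname{span}\{I,\mathbf 1\mathbf 1^\top\}$, put $\Phi(X)=\mathbb E_{X'}K(X,X')MX'$. Then $\Phi(XO)=\Phi(X)O$ for every orthogonal $O$. Take $O$ to fix the row space of $X$ and negate its complement. This shows that $\Phi(X)=M'X$ with $M'=\Phi(X)X^\top$. The matrix $M'$ is invariant under $X\mapsto XO$, so it does not depend on $X$.

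For a permutation matrix $P$, we have $\Phi(PX)=P\Phi(X)$. So $M'$ commutes with all permutations and lies in $\operatorname{span}\{I,\mathbf 1\mathbf 1^\top\}$. The functions $X\mapsto MXw$ therefore form a two-dimensional $\mathcal K$-invariant space containing $y$. Hence $\nu$ has at most two atoms.

All inputs have the same Gram matrix, and so the same normalizers $N$. Each sublayer thus maps the kernel $S$ to a positive multiple of itself plus a PSD kernel. So $K$ dominates a positive multiple of the linear kernel $XX'^\top$, and the function $Xw$ is orthogonal to $\ker\mathcal K$. Its squared cosine with $y$ is $1-1/T\ge1/2$. The nonzero atoms thus have total mass at least $1/2$, and $\omega\ge1/4$.

*The condition number.* By invariance take $X=[I_T\ \ 0]$. The row space of $X'$ is distributed as that of a standard Gaussian matrix $[\Gamma_1\ \ \Gamma_2]$, with $\Gamma_1$ of size $T\times T$. With $\varrho=\|XX'^\top\|$,
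$$\frac{\varrho^2}{1-\varrho^2}=\max_{v\ne0}\frac{|v^\top\Gamma_1|^2}{|v^\top\Gamma_2|^2},\qquad\kappa=\frac{1+\varrho}{1-\varrho}\le4\Big(1+\|\Gamma_1\|_F^2\operatorname{tr}\big((\Gamma_2\Gamma_2^\top)^{-1}\big)\Big).$$
Each diagonal entry of $(\Gamma_2\Gamma_2^\top)^{-1}$ is distributed as $1/\chi^2_{d-2T+1}$. Its moment of order $2C_*$ is $\prod_{i=1}^{2C_*}(d-2T+1-2i)^{-1}\le1$. Since $\Gamma_1$ and $\Gamma_2$ are independent, $\mathbb E\kappa^{2C_*}\le T^C$. ∎

## B Influence Malleability Theory

### B.1 Proof of Exponential Malleability (Theorem 4.6)

Since $\kappa(X_1,X_2)\le\kappa$, we have $d\ge2T$, and $X_1X_1^\top$ has condition number at most $\kappa$. Choose $U$ with $UU^\top=X_1X_1^\top$ and $UX_1^\top=0$. Set
$$\tilde X_1=X_1\cos\varepsilon+U\sin\varepsilon.$$
Its rows are unit vectors within distance $\varepsilon$ of the rows of $X_1$. The joint Gram matrix of $X_1$ and $\tilde X_1$ is
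$$\begin{pmatrix}1&\cos\varepsilon\\\cos\varepsilon&1\end{pmatrix}\otimes X_1X_1^\top,$$
so $\kappa(X_1,\tilde X_1)\le\kappa\cot^2(\varepsilon/2)\le4\kappa/\varepsilon^2$. By Theorem 4.1 and the choice of $\varepsilon$,
$$\|\Pi K(X_1,X')\|\le L^{3/2}(4T\kappa)^{C_*}e^{-A/4}\qquad\text{for }X'\in\{\tilde X_1,X_2,\dots,X_n\}.$$

Let $\tilde g$ be the predictor on the perturbed training set. The coefficients of both $\tilde g$ and $g^{\setminus1}$ satisfy $\sum_a|\mathbf c_a|\le\sqrt n\,|\mathbf y|/\lambda$. Hence $|\Pi\tilde g(X_1)|\le\xi/2$ and $|\Pi g^{\setminus1}(X_1)|\le\xi/2$. The perturbation does not change $g^{\setminus1}$, so both claims follow. ∎

### B.2 Proof of Sharpness and the Baseline (Proposition 4.7)

For normalized ReLU, $\hat\sigma'(x)=1-\arccos(x)/\pi$. On $[0,1]$, an MLP sublayer therefore satisfies

$$\tfrac12\le F'\le1,\qquad1-F'(x)\le C\sqrt{1-x},\qquad F(x)-x\ge C^{-1}(1-x)^{3/2},\tag{22}$$

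as well as $R(1)\le2$ and $R(1)-R(x)\le C\sqrt{1-x}$.

**Part (a).** Apply Lemma A.3 with $G_0=I$ and $\rho=1/2$. Then $\Pi K\Pi=\operatorname{osc}(\theta_{2L}+2k_{2L})\,\Pi$, so
$$\|\Pi K\Pi\|\ge2k_{2L}'(0)=\prod_jF_j'(u_{j-1}).$$
Each attention sublayer contributes a factor of at least $1/(1+\alpha_j)$. It also does not decrease $u$, because $\psi_S(u)\ge\psi_S(0)\ge u$ and $N\le1+\alpha$.

By (22), each MLP increases $(1-u)^{-1/2}$ by at least a positive constant. After $\ell$ blocks, therefore, $1-u\le C/\ell^2$. The MLP in block $\ell$ contributes at least $\max(1/2,1-C/\ell)$. These factors have product at least $(2L)^{-C}$.

**Part (b).** Without attention, $K(X,X')=\varphi[XX'^\top]$ for a single $\varphi\in\mathcal P$. The argument of part (a) gives $\varphi'(0)\ge(2L)^{-C}$, which proves the first claim.

From (1) and (22), $\varphi(1)\le CL$. For tokens with inner product $x\in[0,1]$, the feature correlation never falls below $x$. Each block thus increases the difference between the tangent kernel's values at $1$ and at $x$ by at most $CL\sqrt{1-x}$. Hence
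$$\varphi(1)-\varphi(x)\le CL^2\sqrt{1-x}.$$

The kernel's feature vectors therefore have norm at most $C\sqrt L$, and move by at most $CL\sqrt\varepsilon$ when a token moves by $\varepsilon$. Every kernel entry changes by at most $CL^{3/2}\sqrt\varepsilon$. The resolvent identity then bounds the change in $\mathbf c$ by $CnTL^{3/2}\sqrt\varepsilon\,|\mathbf y|/\lambda^2$. Together with $|\mathbf c|\le|\mathbf y|/\lambda$, this gives the stated bound for $g$ and $g^{\setminus1}$, and hence for the influence. ∎
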